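# How small can the averaged constant be in the adaptive Nesterov method for strongly monotone variational inequalities?

Claude

*Autonomous unpublished manuscript*

Variational inequalities (VIs) cover convex minimization, saddle-point problems and equilibrium models. They are commonly solved by Korpelevich's extragradient method [1], with a step found by backtracking [2].

For a $\mu$-strongly monotone, $L$-Lipschitz operator, the method of Nesterov and Scrimali [3] converges linearly at a rate governed by $\gamma=L/\mu$. Stonyakin [4] replaced $L$ in this method by constants $\beta_k$ that pass a local test, and proved the same estimate with a mean $\hat\beta$ of these constants in place of $L$. That paper notes that $\hat\beta$ may be smaller than $L$ and illustrates this by an experiment. It does not ask how small $\hat\beta$ can be made.

Varying the step alone is known to accelerate the gradient method, both on quadratics [5, 6, 7] and on convex functions [8]. The closest work to ours is by Wu, Zheng, Cai and Luo [9], who accelerate the extragradient method on bilinear min-max problems with steps distributed by a power law. We also use a power law, arranged in a fractal order as in [6, 7]; neither idea is ours. The long steps in those works are not required to pass a local Lipschitz test, and it is not obvious that acceleration survives this requirement.

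We show that it does, and we find the exact exponents. For symmetric affine operators without constraints, the halving-and-doubling rule of [4] generically keeps $\hat\beta$ of order $L$. A different rule, with the same iteration and test and still without knowing $L$, attains $\hat\beta=O(L^{3/4}\mu^{1/4})$ when $\mu$ has the order of the least eigenvalue. No choice of constants does better in general. If the numerical range of the matrix lies in the sector $|\arg\lambda|\le\alpha<\pi/2$, the optimal complexity is of order $\gamma^\theta\ln(1/\varepsilon)$, where

$$\theta=\max\Big\{\frac34,\ \frac{\pi}{2(\pi-\alpha)}\Big\}.\tag{1}$$

For nonlinear operators differentiable at the solution, the same rate holds after an initial phase. Under equality constraints the test itself has a cost, and $3/4$ becomes $7/8$.

We consider the problem of finding $x^*\in Q$ such that

$$\langle g(x^*),x^*-y\rangle\le0\quad\forall y\in Q.$$

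Here $Q\subseteq\mathbb R^n$ is closed and convex, and $g$ is $\mu$-strongly monotone and $L$-Lipschitz. The norm is the standard Euclidean one; the norms of [4] reduce to it by a linear change of variables. As in [4], $\mu$ is known and $L$ is not.

Let us recall the iteration, with its auxiliary maximizations written as projections $\pi_Q$. Given $y_0\in Q$, $w_0=1$ and positive constants $\beta_1,\beta_2,\dots$, put $S_k=\sum_{i\le k}w_i$ and

$$x_k=\pi_Q\Big(\frac1{S_k}\sum_{i\le k}w_i\Big(y_i-\frac{g(y_i)}\mu\Big)\Big),\qquad y_{k+1}=\pi_Q\Big(x_k-\frac{g(x_k)}{\beta_{k+1}}\Big),\qquad w_{k+1}=\frac{\mu S_k}{\beta_{k+1}}.$$

We call the sequence of constants *admissible* if every step passes the test

$$\|g(y_{k+1})-g(x_k)\|\le\sqrt{\beta_{k+1}(\beta_{k+1}+\mu)}\,\|y_{k+1}-x_k\|.\tag{2}$$

The mean $\hat\beta_k$ is defined by

$$(1+\mu/\hat\beta_k)^k=S_k=\prod_{i=1}^k(1+\mu/\beta_i).$$

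The proof in [4] that Nesterov's gap function at the weighted average of the $y_i$ is $O(1/S_k)$ uses only admissibility. The constants there are chosen as follows.

> **Algorithm 1** ([4], Algorithm 2). Fix $0<\beta_0\le2L$. Take as $\beta_{k+1}$ the first of $\beta_k/2,\ \beta_k,\ 2\beta_k,\dots$ that passes (2).

If $x_k\ne x^*$, then $y_{k+1}\neq x_k$, so (2) and strong monotonicity give $\mu^2\le\beta_{k+1}(\beta_{k+1}+\mu)$. That is,

$$\beta_{k+1}\ge\tfrac{\sqrt5-1}2\,\mu.\tag{3}$$

Until Remark 3 we take $Q=\mathbb R^n$ and regard $x_0$ as the starting point. A step with constant $\beta$ and length $t=1/\beta$ then takes the form

$$y=x-tg(x),\qquad x_+=y-\frac{g(y)-g(x)}{\beta+\mu},$$

a variant of Tseng's step [10]. If $g(x)=A(x-x^*)$, the step multiplies both $x-x^*$ and $g(x)$ by $p_\beta(A)$, where

$$p_\beta(\lambda)=1-t\lambda+\frac{t^2\lambda^2}{1+\mu t}=p(t\lambda)-\frac{\mu t}{1+\mu t}(t\lambda)^2,\qquad p(z)=1-z+z^2.\tag{4}$$

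**Lemma 1.**

(a) Along an admissible sequence, $S_k\|x_k-x^*\|^2$ does not increase.

(b) A step with $\beta\ge2L$ passes (2), and $\|g(x_+)\|^2\le(1-\mu t/2)\|g(x)\|^2$.

(c) We have $p_\beta(\lambda)>0$ for $\lambda\ge\mu$, and $p_\beta(\lambda)\ge(1+\mu t)^{-2}$ for $\mu\le\lambda\le2\mu$.

*Proof.* Let $x^*=0$ and $\eta=g(y)-g(x)=g(y)-\beta(x-y)$.

(a) Strong monotonicity and (2) give

$$(\beta+\mu)\|x_+\|^2\le(\beta+\mu)\|y\|^2-2\mu\|y\|^2+2\beta\langle x-y,y\rangle+\beta\|x-y\|^2=\beta\|x\|^2-\mu\|y\|^2 .$$

(b) The test holds because $\beta\ge L$. Write $x_+=x-tv$ with $v=g(x)+\eta/(1+\mu t)$. Then $\|v\|\ge\|g(x)\|/2$ and

$$\|g(x_+)-v\|\le\frac{t(L+\mu)}{1+\mu t}\|\eta\|\le\|g(x)-v\|.$$

Consequently $\|g(x_+)\|^2-\|g(x)\|^2\le2\langle g(x_+)-g(x),v\rangle\le-2\mu t\|v\|^2$.

(c) Use the identity $(1+\mu t)p_\beta(\lambda)=p(t(\lambda-\mu))+t^2\mu(\lambda-\mu)$, together with $p(s)\ge1/(1+s)$ for $s\ge0$. ∎

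We first determine what Algorithm 1 achieves. The argument follows the spectral distribution of the residual, as in Akaike's analysis of steepest descent [11].

**Theorem 1.** Let $g(x)=A(x-x^*)$, where $A$ is symmetric with largest eigenvalue $L$. Suppose that $x_0-x^*$ is not orthogonal to the corresponding eigenspace. Then Algorithm 1 has $\beta_k\ge L/13$ for all sufficiently large $k$.

*Proof.* By Lemma 1(c), $x_k\ne x^*$ for all $k$. Thus (3) applies and settles the case $\gamma<8$. Assume $\gamma\ge8$.

Let $\nu_k(\lambda)$ be the fraction of $\|g(x_k)\|^2$ lying in the eigenspace of $\lambda$. The test at $x_k$ reads $\sum\lambda^2\nu_k(\lambda)\le\beta(\beta+\mu)$.

Let $b$ be the largest number in $\beta_02^{\mathbb Z}$ with $b(b+\mu)<L^2$. Then $b<L<2b+\mu/2$, so $b>15L/32>3\mu$ and $\beta_0\le4b$. The value $2b$ always passes the test. Hence $\beta_1,\beta_2,\dots$ take finitely many values, all at most $2b$. For $k\ge1$, the value $\beta_{k+1}=2b$ occurs only after $b$ has been rejected.

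Let $h_k=\sum_{\lambda\ge b}\nu_k(\lambda)$. All the factors $p_\beta(\lambda)$ are positive, and

$$p_\beta(\lambda')-p_\beta(\lambda)=\frac{(\lambda'-\lambda)(\lambda+\lambda'-\beta-\mu)}{\beta(\beta+\mu)}.\tag{5}$$

Therefore $h_{k+1}\ge h_k$ when $\beta_{k+1}\le b$. When $\beta_{k+1}=2b$, the factors lie in $[2/3,1]$, so $h_{k+1}\ge\frac49h_k$.

If $2b$ is used only finitely often, (5) gives $\nu_k(\lambda)/\nu_k(L)\to0$ for every $\lambda<b$, and so $h_k\to1$.

Suppose instead that it is used infinitely often, and put $a=\min\{b,\,2b+\mu-L\}>0$. By (5), $\nu_k(\lambda)/\nu_k(L)\to0$ for every $\lambda\in(a,b)$. A rejection of $b$ at $x_k$ therefore implies

$$h_k+o(1)>\frac{b(b+\mu)-a^2}{(L-a)(L+a)}\ge\frac{b(b+\mu-a)}{2(b+\mu-a)(2b+\mu)}\ge\frac3{14}>\frac15 .$$

In both cases $h_k\ge4/45$ for all large $k$, and then $\beta_{k+1}(\beta_{k+1}+\mu)\ge4b^2/45$. By (3), $\beta_{k+1}+\mu\le2.62\,\beta_{k+1}$. Hence $\beta_{k+1}\ge0.18\,b>L/13$. ∎

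Thus Algorithm 1 lengthens its step too soon for the stiff components of the residual ever to become small. We now turn to the main results and construct a rule that waits.

Fix $\alpha\in[0,\pi/2)$ and let $\theta\in[3/4,1)$ be given by (1). Call a real matrix $A$ *$\alpha$-sectorial* if $|\arg(v^*Av)|\le\alpha$ for all nonzero $v\in\mathbb C^n$. Symmetric positive definite matrices are $0$-sectorial. Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

Let $u_k$ be the van der Corput sequence: if $k=\sum d_i2^i$ in binary, then $u_k=\sum d_i2^{-i-1}$. For $m$ a power of two, *block $m$* consists of the indices $m\le k<2m$. On this block $u_k$ runs through the numbers $(i+\frac12)/m$, $0\le i<m$.

Given $b>0$ and an integer $M$, define the step lengths in block $m$ by

$$t_k=\max\Big\{\frac1b,\ T_m\Big(1+\sqrt{mu_k/M}\Big)^{-2/\theta}\Big\},\qquad T_m=\frac1b\Big(\frac m{M^2}\Big)^{1/\theta}.\tag{6}$$

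The integer $M$ will be chosen sufficiently large in terms of $\alpha$ alone. The method proceeds in stages, and we describe one stage.

> **Algorithm 2.** Let $\bar x\ne x^*$ be the current point, and set $N:=1$.
>
> 1. Form two lists of constants. The first is $1/t_1,\dots,1/t_{2N-1}$ from (6), with $b=\mu\sqrt M\,(N/M^2)^{1/\theta}$. The second is the value $\mu N$ repeated $3N$ times.
> 2. For each list in turn, start at $\bar x$ and make steps until (2) fails or the list ends. Let $x$ be the last accepted point. **If** $\|g(x)\|\le\frac12\|g(\bar x)\|$, keep the accepted steps and end the stage. **Otherwise** discard them.
> 3. Set $N:=2N$ and return to item 1.

**Remark 1.** The steps that are kept form an admissible sequence for every operator $g$, so the gap estimate of [4] remains valid. All evaluation counts below include rejected and discarded steps.

The exponent (1) comes from the following computation. For $0\le\phi\le\alpha$ put

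$$\ell_\phi(\rho)=\ln|p(\rho e^{\mathrm i\phi})|,\qquad\Psi_\phi(s)=\int_0^s\ell_\phi(\rho)\,\rho^{-1-\theta}\,d\rho .$$

Since $|p(z)|=1-\operatorname{Re}z+O(|z|^2)$, we can fix $s_0\in(0,\frac12]$, depending only on $\alpha$, such that

$$e^{-2|z|}\le|p(z)|\le|p(z)|+|z|^2\le e^{-c|z|}\qquad(|z|\le s_0,\ |\arg z|\le\alpha).\tag{7}$$

**Lemma 2.** We have $\Psi_\phi(s)<0$ for all $s>0$, and $\Psi_\phi(s)\le-cs^{1-\theta}$ for $s\le s_0$. Moreover, $\Psi_\phi(\infty)=0$ if $\phi=\alpha$, or if $\phi=0$ and $\alpha\le\pi/3$.

*Proof.* Factor $p(z)=(1+ze^{2\pi\mathrm i/3})(1+ze^{-2\pi\mathrm i/3})$ and apply the classical formula

$$\int_0^\infty\ln|1+\rho e^{\mathrm i\psi}|\,\rho^{-1-\theta}d\rho=\frac{\pi\cos\theta\psi}{\theta\sin\pi\theta}\qquad(|\psi|\le\pi).$$

This yields

$$\Psi_\phi(\infty)=\frac{2\pi}{\theta\sin\pi\theta}\,\cos\big(\theta(\pi-\max\{\phi,\tfrac\pi3\})\big)\,\cos\big(\theta\min\{\phi,\tfrac\pi3\}\big).$$

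By (1), this is nonpositive and vanishes in the stated cases.

With $\kappa=\cos\phi\in(0,1]$ we have

$$\rho^{-2}\big(|p(\rho e^{\mathrm i\phi})|^2-1\big)=\rho^2-2\kappa\rho+4\kappa^2-1-2\kappa/\rho .$$

The right side increases strictly from $-\infty$ to $+\infty$, since its derivative is $2(\rho-\kappa+\kappa/\rho^2)>0$. So $\ell_\phi$ changes sign exactly once. Hence $\Psi_\phi$ first decreases from zero and then increases to a nonpositive limit. The bound for $s\le s_0$ follows from (7). ∎

Write $\omega(r)=\min\{r,r^{\theta/2}\}$. The constants $c,C$ do not depend on $M$ until we fix it.

**Lemma 3.** Let $M$ be sufficiently large, $b\ge ML$ and $\mu T_m\le M^{-1/2}$. Let $0<|\lambda|\le L$, $|\arg\lambda|\le\alpha$ and $r=|\lambda|T_m$. For a set $W$ of consecutive indices in block $m$, put $P_W=\prod_{k\in W}p_{1/t_k}$. Then:

(a) $\ln|P_W(\lambda)|\le C\min\{\sqrt M\,\omega(r),\ \ln^2(2+Mr)\}$.

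(b) If $W$ is the whole block, then $|P_W(\lambda)|\le1$. If also $m\ge M$, then $|P_W(\lambda)|\le e^{-cM\omega(r)}$.

*Proof.* Take $M\ge s_0^{-2}$. First let $r\le s_0$; this always holds when $m<M$. Then $t_k|\lambda|\le s_0$, so by (4) and (7) each factor has modulus at most $e^{-ct_k|\lambda|}$. If $m\ge M$, the block contains $M$ indices with $mu_k\le M$, and for these $t_k\ge T_m/8$. Both claims follow.

Now let $r>s_0$. We shall prove that

$$\ln|P_W(\lambda)|\le-c\,\frac{|W|}m\,Mr^{\theta/2}+C\ln^2(Mr).\tag{8}$$

Since $\ln^2(Mr)\le C\sqrt M\,r^{\theta/2}\le C\sqrt M\,\omega(r)$ in this range, (8) gives both claims for large $M$.

By conjugation we may assume $\phi=\arg\lambda\ge0$. Put $\epsilon=1/(r\sqrt M)\le1$ and $\rho_0=|\lambda|/b\le1/M$. A step with $t|\lambda|=s$ has $\mu t\le\epsilon s$, so (4) gives

$$\ln|p_{1/t}(\lambda)|\le F(s):=\ln\big(|p(se^{\mathrm i\phi})|+\epsilon s^3\big).$$

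By (6), $t_k|\lambda|=\rho(u_k)$, where $\rho(u)=\max\{\rho_0,\ r(1+\sqrt{mu/M})^{-2/\theta}\}$. For $\rho_0\le s<r$, the inequality $\rho(u)>s$ is equivalent to

$$mu<q(s):=M\big((r/s)^{\theta/2}-1\big)^2 .$$

We shall use the estimates

$$q(\rho_0)\le M(r/\rho_0)^\theta=m/M,\qquad |p(se^{\mathrm i\phi})|\ge\tfrac12|1-s^2|.\tag{9}$$

The second holds because the distances from $se^{\mathrm i\phi}$ to the roots $e^{\mathrm i\pi/3}$ and $e^{-\mathrm i\pi/3}$ are at least $|1-s|$ and $(1+s)/2$ respectively.

*Passing from the sum to an integral.* For $0<v\le1$,

$$\big|\#\{k\in W:u_k<v\}-|W|v\big|\le C\ln(2+|W|v).\tag{10}$$

To see this, note that $u_k$ belongs to a given dyadic interval of length $2^{-j}$ exactly when $k$ belongs to a certain residue class modulo $2^j$. Split $[0,v)$ into dyadic intervals of distinct lengths in $[1/|W|,v]$ and a remainder contained in one dyadic interval shorter than $2/|W|$. Each of these $O(\ln(2+|W|v))$ pieces contributes an error of at most $2$.

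We have $F(\rho(u))=F(\rho_0)+\int_{\rho_0}^rF'(s)\mathbf 1[mu<q(s)]\,ds$. Thus (10) implies

$$\sum_{k\in W}F(\rho(u_k))\le|W|\int_0^1F(\rho(u))\,du+C\int_{\rho_0}^r|F'(s)|\ln(2+q(s))\,ds.\tag{11}$$

On $(0,s_0]$ we have $|F'|\le C$, so this range contributes at most $C\ln(Mr)$ to the last integral. On $[s_0,r]$ we have $\ln(2+q)\le C\ln(Mr)$, and by (9),

$$\int_{s_0}^r|F'|\,ds\le\int_{s_0}^r\Big(\frac{1+2s}{\frac12|1-s^2|+\epsilon s^3}+\frac3s\Big)ds\le C\ln(Mr).$$

The last term of (11) is therefore at most $C\ln^2(Mr)$.

*Estimating the integral.* We have $|q'(s)|=M\theta r^\theta s^{-1-\theta}\big(1-(s/r)^{\theta/2}\big)$ and

$$m\int_0^1F(\rho(u))\,du=(m-q(\rho_0))F(\rho_0)+\int_{\rho_0}^rF\,|q'|\,ds .$$

By (7) and (9), the first term is at most $-cm\rho_0$, while $\int_0^{\rho_0}|\ell_\phi|\,|q'|\,ds\le Cm\rho_0/M$. Since $F\ge\ell_\phi$, for large $M$ the whole expression is at most

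$$\int_0^r\ell_\phi\,|q'|\,ds+\int_0^r(F-\ell_\phi)\,|q'|\,ds .$$

Integration by parts and Lemma 2 give

$$\int_0^r\ell_\phi\,|q'|\,ds=\frac{M\theta^2}2\,r^{\theta/2}\int_0^r\Psi_\phi(s)\,s^{\theta/2-1}ds\le-cMr^{\theta/2}.$$

Finally, $\ln(1+a)\le\sqrt a$ and (9) give

$$\int_0^r(F-\ell_\phi)\,|q'|\,ds\le Mr^\theta\int_0^\infty\sqrt{\frac{2\epsilon s^3}{|1-s^2|}}\ \frac{ds}{s^{1+\theta}}\le CM^{3/4}r^{\theta-1/2}\le CM^{3/4}r^{\theta/2}.$$

For large $M$ the negative term dominates, which proves (8). ∎

**Theorem 2.** There are $M$ and $C$, depending only on $\alpha$, such that Algorithm 2 has the following properties.

(a) For every $\mu$-strongly monotone, $L$-Lipschitz operator, each stage uses at most $C\gamma$ evaluations of $g$.

(b) Suppose that $A=g'(x^*)$ exists and is $\alpha$-sectorial, and let $\delta=\exp(-C\ln^2(2\gamma))$. A stage starting at $\bar x$ uses at most $C\gamma^\theta$ evaluations, provided that

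$$\|g(x)-A(x-x^*)\|\le\delta\mu\|x-x^*\|\quad\text{whenever}\quad\|x-x^*\|\le(1+\gamma)\|\bar x-x^*\|.\tag{12}$$

In particular, (b) applies to every stage if $g$ is affine, and to all sufficiently late stages otherwise.

*Proof.* A stage that ends at level $N$ uses $O(N)$ evaluations. If $N\ge2\gamma$, the second list succeeds by Lemma 1(b), since $e^{-3/2}<1/4$. This proves (a).

For (b), let $N$ be the least power of two with $N\ge M^2(\sqrt M\gamma)^\theta$. Then $b\ge ML$ and $\mu T_N=M^{-1/2}$. It suffices to show that the first list succeeds at this level.

Put $P_k=\prod_{i\le k}p_{1/t_i}$, and let $\lambda$ belong to the numerical range of $A$. Then $\mu\le|\lambda|\le L$ and $|\arg\lambda|\le\alpha$. Let $k<2N$ lie in block $m$.

If $m\le M^2$, all steps so far have length $1/b$, and $t_k|\lambda P_{k-1}(\lambda)|\le1/M$.

If $m>M^2$, then $t_k\le T_m$. Apply Lemma 3(b) to the completed blocks, using its stronger form for block $m/2$, and Lemma 3(a) to the current block. With $r=|\lambda|T_m$ and $M$ large,

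$$t_k|\lambda P_{k-1}(\lambda)|\le r\exp\big(-(cM-C\sqrt M)\,\omega(r)\big)\le C/M .$$

Also $|\lambda|T_N\ge M^{-1/2}$, so the last block gives $|P_{2N-1}(\lambda)|\le e^{-c\sqrt M}$.

By the Crouzeix–Palencia theorem [12], the norm of a polynomial in $A$ is at most $1+\sqrt2$ times its maximum modulus on the numerical range. We can therefore fix $M$ so that

$$\|t_kAP_{k-1}(A)\|\le\tfrac14\quad(1\le k<2N),\qquad\|P_{2N-1}(A)\|\le\tfrac14.\tag{13}$$

Suppose first that $g$ is affine. If the list is completed, (13) shows that the residual has decreased by a factor of $4$. If step $k$ is rejected at a point $x$, then

$$\|g(x)\|=\|y-x\|/t_k<\|g(y)-g(x)\|=\|t_kAP_{k-1}(A)g(\bar x)\|\le\tfrac14\|g(\bar x)\|.\tag{14}$$

So the stage ends in either case.

For general $g$, normalize $\mu=1$ and $x^*=0$, and let $R=\|\bar x\|\le\|g(\bar x)\|$. Every $t_k\le1$. By Lemma 1(a), accepted points have norm at most $R$, so trial points have norm at most $(1+\gamma)R$. Thus (12) gives

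$$g(x)=Ax+O(\delta R),\quad g(y)-g(x)=-tA^2x+O(\gamma\delta R),\quad x_+=p_{1/t}(A)x+O(\gamma\delta R).$$

A product of consecutive matrices $p_{1/t_i}(A)$ consists of whole blocks and at most two partial blocks. By Lemma 3 and [12], its norm is at most $\Gamma=\exp(C\ln^2(2\gamma))$. Hence the $k$-th accepted point is $P_k(A)\bar x+O(N\Gamma\gamma\delta R)$.

It follows that the final residual differs from $P_{2N-1}(A)A\bar x$ by $O(N\Gamma\gamma^3\delta R)$. The same bound holds for the difference between $g(y)-g(x)$ at step $k$ and $-t_kAP_{k-1}(A)A\bar x$. Since $N\le C\gamma$, a sufficiently large constant in the definition of $\delta$ makes these errors at most $\frac18\|g(\bar x)\|$. Also $\|A\bar x\|\le(1+\delta)\|g(\bar x)\|$. The affine argument now applies with $\frac12$ in place of $\frac14$. ∎

Thus an affine $\alpha$-sectorial problem is solved to residual $\varepsilon\|g(x_0)\|$, $\varepsilon\le\frac12$, in $O(\gamma^\theta\ln(1/\varepsilon))$ evaluations. For a nonlinear operator with $\|g(x)-A(x-x^*)\|\le L_2\|x-x^*\|^2$, the initial phase adds at most

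$$C\gamma\big(\ln^2(2\gamma)+\ln(1+L_2\|g(x_0)\|/\mu^2)\big)$$

evaluations, independently of $\varepsilon$. Potential operators have symmetric Jacobians, so for them one can take $\theta=3/4$.

**Corollary 1.** In the setting of Theorem 1, suppose also that $x_0-x^*$ has a nonzero component along an eigenvector with eigenvalue in $[\mu,2\mu]$. Then

$$\liminf_k\hat\beta_k\ge L/13\ \text{ for Algorithm 1},\qquad\limsup_k\hat\beta_k\le CL^{3/4}\mu^{1/4}\ \text{ for Algorithm 2 with }\alpha=0.$$

*Proof.* The first claim follows from Theorem 1. For the second, let $a>0$ be the size of that component. Lemma 1(a), Lemma 1(c) and Theorem 2 give

$$aS_k^{-2}\le\|x_k-x^*\|\le C\mu^{-1}\|g(x_0)\|\exp(-ck\gamma^{-3/4}).$$

Hence $\liminf_k\ln(1+\mu/\hat\beta_k)\ge c\gamma^{-3/4}$. ∎

We next show that the exponent cannot be lowered. The same power law is used, this time for the eigenvalues. Put $\phi=0$ if $\alpha\le\pi/3$, and $\phi=\alpha$ otherwise.

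**Lemma 4.** There is $K\ge1/\cos\alpha$, depending only on $\alpha$, with the following property. Let $\sigma\ge K\mu$, let $d\ge2$ be an integer, and put

$$\lambda_j=\sigma e^{\mathrm i\phi}\big(d/\max\{j,1\}\big)^{1/\theta},\qquad 0\le j<d.$$

Then for every $t>0$,

$$\sum_j\ln|p_{1/t}(\lambda_j)|\ge cd\min\{\sigma t,1\}-C .$$

*Proof.* By Lemma 2, $\Psi_\phi(\infty)=0$, so

$$G(a):=\int_0^1\ell_\phi(au^{-1/\theta})\,du=-\theta a^\theta\Psi_\phi(a)>0 .$$

The function $G$ is continuous, is at least $ca$ near zero, and tends to infinity as $a\to\infty$. Thus $G(a)\ge c_1\min\{a,1\}$ for some $c_1\in(0,1]$.

The ray $\arg z=\phi$ avoids the roots of $p$. Hence $\ell_\phi(\rho)-2\ln^+\rho$ has bounded variation on $(0,\infty)$, and $|z|^2\le C_1|p(z)|$ on this ray.

Compare $\sum_j\ell_\phi(t|\lambda_j|)$ with $dG(\sigma t)$ on the cells $[j/d,(j+1)/d]$. The part of bounded variation contributes an error of at most $C$. The function $2\ln^+(\sigma tu^{-1/\theta})$ is nonincreasing in $u$, so for $j\ge1$ its value at the left endpoint is at least its mean on the cell. Its mean on the first cell exceeds its value at $1/d$ by at most $2/\theta$. Therefore

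$$\sum_j\ell_\phi(t|\lambda_j|)\ge c_1d\min\{\sigma t,1\}-C.$$

Put $c_2=c_1/(4C_1)$. If $\mu t\le c_2$, then (4) gives $\ln|p_{1/t}(\lambda_j)|\ge\ell_\phi(t|\lambda_j|)-2C_1\mu t$. For $K\ge1/c_2$, the subtracted term is at most $\frac12c_1\min\{\sigma t,1\}$, which proves the claim in this case.

If $\mu t>c_2$ and $K\ge4(1+c_2)/c_2$, then $t|\lambda_j|/(1+\mu t)\ge4$. In this case $|p_{1/t}(\lambda_j)|\ge3t|\lambda_j|-1>e$ for every $j$. ∎

**Theorem 3.** For every $\gamma\ge C$ there are a starting point $x_0$ and a $\mu$-strongly monotone, $L$-Lipschitz affine operator with an $\alpha$-sectorial matrix, symmetric if $\alpha\le\pi/3$, such that every sequence of positive constants satisfies

$$\|x_k-x^*\|\ge\exp(-Ck\gamma^{-\theta})\,\|x_0-x^*\|\qquad(k\ge1).$$

Every admissible sequence on this problem has $\hat\beta_k\ge cL^\theta\mu^{1-\theta}$ for all $k\ge1$.

*Proof.* In Lemma 4 take $\sigma=K\mu$ and $d=\lfloor(\gamma/K)^\theta\rfloor$. Then $\operatorname{Re}\lambda_j\ge\mu$ and $|\lambda_j|\le L$. Let $A$ act on $\mathbb C^d\cong\mathbb R^{2d}$ by multiplying the $j$-th coordinate by $\lambda_j$. Let all complex coordinates of $x_0-x^*$ have the same modulus.

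With $P=\prod_{i\le k}p_{\beta_i}$, the arithmetic–geometric mean inequality and Lemma 4 give

$$\frac{\|x_k-x^*\|^2}{\|x_0-x^*\|^2}=\frac1d\sum_j|P(\lambda_j)|^2\ge\exp\Big(\frac2d\sum_j\ln|P(\lambda_j)|\Big)\ge e^{-Ck/d}.$$

For an admissible sequence, Lemma 1(a) then gives $\ln(1+\mu/\hat\beta_k)\le C/d$. ∎

The instance does not depend on the sequence, so the bound covers even rules that know the operator completely. Also, $\mu$ is not an eigenvalue here, so this $x_0$ arises from a suitable $y_0$.

**Remark 2.** For $\alpha\ge\pi/3$, the exponent (1) is optimal among all polynomial iterations, including those with momentum; see [13] for this point of view. Indeed, the allowed spectra contain a circular sector with vertex $\mu$, opening $2\alpha$ and radius $L-\mu$. The Green function of its complement at zero has order $\gamma^{-\pi/(2(\pi-\alpha))}$, and the classical Bernstein–Walsh inequality gives the lower bound. In this range, choosing the constants of [4] well is therefore enough to reach the best possible order. The threshold $\pi/3$ is the argument of a root of $p$.

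**Remark 3.** Constraints change the answer. Let $Q$ be a linear subspace with orthogonal projector $\Pi$. Let $g$ be affine with a symmetric matrix $A$ whose spectrum lies in $[\mu,L]$. Put $D=\Pi A|_Q$ and $v=\Pi g(x)$.

The iteration is the unconstrained one for $\Pi g$ on $Q$, so a step multiplies $x-x^*$ and $v$ by $p_\beta(D)$, and Lemma 1(a) still holds. However, the test (2) also sees the normal component:

$$\|Av\|\le\sqrt{\beta(\beta+\mu)}\,\|v\|.$$

For this case we modify Algorithm 2 as follows.

> **Algorithm 3.** In Algorithm 2 take $\theta=3/4$, measure residuals by $\|\Pi g\|$, and use a single list. It consists of the blocks $m=1,2,4,\dots,N$ of (6) with $b=\mu\sqrt M\,(N/M^2)^{8/3}$, where block $m$ is repeated $\lceil bT_m\rceil$ times.

**Theorem 4.** In the setting of Remark 3, with a sufficiently large absolute constant $M$, each stage of Algorithm 3 uses at most $C\gamma^{7/8}$ evaluations. Conversely, for every $\gamma\ge C$ there is a problem of this kind on which every admissible sequence satisfies

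$$\|x_k-x^*\|\ge c\exp(-Ck\gamma^{-7/8})\|x_0-x^*\|,\qquad\liminf_k\hat\beta_k\ge cL^{7/8}\mu^{1/8}.$$

*Proof.* The list at level $N$ has $O(N^{7/3})$ entries. So it suffices to prove success when $N\ge M^2(\sqrt M\gamma)^{3/8}$. In this case $b\ge ML$, $bT_N\ge1$ and $\mu bT_N^2=M^{-1/2}$, so Lemma 3 applies to every block.

Let $P$ be the product of the factors accepted so far, so that $v=P(D)\Pi g(\bar x)$. We have $\|Av\|^2\le L\langle Av,v\rangle\le L\|Dv\|\,\|v\|$. Hence rejection of a step of length $t$ implies

$$\|v\|<t^2L\|Dv\|\le\max_{\mu\le\lambda\le L}t^2L\,|\lambda P(\lambda)|\cdot\|\Pi g(\bar x)\|.$$

In a block $m\le M^2$, the maximum is at most $M^{-2}$.

In a later block put $R=bT_m>1$ and $r=\lambda T_m$. Then $t^2L\lambda\le Rr$, and block $m/2$ has been completed at least $R/3$ times. Lemma 3 and the inequality $R\,\omega(r)\ge\omega(Rr)$ give, for large $M$,

$$t^2L\,|\lambda P(\lambda)|\le Rr\,e^{-cM\omega(Rr)}\le C/M.$$

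If the list is completed, then $|P(\lambda)|\le\exp(-cM\,bT_N\,\mu T_N)=e^{-c\sqrt M}$. For large $M$ the residual is halved in every case.

For the lower bound, take $\alpha=0$, $\sigma=\frac12\sqrt{L\mu}$ and $d=\lfloor\gamma^{3/8}\rfloor$ in Lemma 4. Then $\sigma\le\lambda_j\le L/2$. Set

$$Q=\mathbb R^{d+1}\times\{0\}\subset\mathbb R^{2d+2},\qquad D=\operatorname{diag}(2\mu,\lambda_0,\dots,\lambda_{d-1}),\qquad A=\begin{pmatrix}D&\sigma I\\ \sigma I&\frac L2I\end{pmatrix}.$$

The spectrum of $A$ lies in $[\mu,L]$, because $\mu(L/2-\mu)\ge\sigma^2$ and $L/2+\sigma\le L$. Let $x_0-x^*$ have coordinates $(1,d^{-1/2},\dots,d^{-1/2})$ in $Q$.

By Lemma 1(c), $v$ never vanishes. Since $\|Av\|\ge\sigma\|v\|$, every admissible constant is at least $\sigma/2$. With $P=\prod_{i\le k}p_{\beta_i}$, Lemma 1(a) gives $d^{-1}\sum_jP(\lambda_j)^2\le2$. The arithmetic–geometric mean inequality and Lemma 4 then yield

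$$\sum_{i\le k}\frac\sigma{\beta_i}\le C\Big(1+\frac kd\Big),\qquad\text{so}\qquad\ln S_k\le\sum_{i\le k}\frac\mu{\beta_i}\le C\big(\gamma^{-1/2}+k\gamma^{-7/8}\big).$$

This proves the bound on $\hat\beta_k$. By Lemma 1(c), the first coordinate of $x_k-x^*$ is at least $S_k^{-2}$, which proves the bound on the error. ∎

The loss from $3/4$ to $7/8$ is caused by the test alone. If $g$ is replaced by $\Pi g$ in (2), Theorem 2 applies on $Q$.

Finally, let us return to the experiment in [4], whose Table 1 shows $\beta_k$ and $\hat\beta$ tending to zero. By (3), this is possible only if the iterates reach the exact solution, and they do. In that example $Q$ is the unit ball of $\mathbb R^{20}$, $\mu=0.9e^{-\sqrt2}$ and $y_0=0.2\cdot\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The operator maps multiples of $\mathbf 1$ to positive multiples of $\mathbf 1$, so $x^*=-\mathbf 1/\sqrt{20}$. Moreover, $y_0-g(y_0)/\mu\approx-5.39\cdot\mathbf 1$, whose projection is $x_0=x^*$. Both sides of (2) therefore vanish at every step, and every trial constant is accepted. That table reflects exact termination, while Theorem 1 describes the generic behaviour of the same rule on unconstrained symmetric affine problems.

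Our results determine orders in $\gamma$. We have not computed $M$ or carried out numerical experiments. We also do not know whether an exponent below $1$ is attainable for all nonlinear potential operators without a condition such as (12).
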